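\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={15.2true cm,24true cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\K}{\mathcal{K}}

\title{On Gap-Independent Convergence of the Inexact Rayleigh Quotient
Iteration with Unpreconditioned Lanczos and MINRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
However small the angle $\phi_0$ between the starting vector and a desired
eigenvector is, the Hermitian Rayleigh quotient iteration (RQI) can miss that
eigenvector if the eigenvalue gap is small enough. We prove that truncating
the inner solves removes this dependence on the gap. We work in exact
arithmetic, with unpreconditioned inner solves that start from zero and stop
as soon as a fixed tolerance is met. Suppose that the Lanczos method with
tolerance $\xi>0$ takes at most $\bar m$ steps per solve. For an extreme
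eigenvalue, the error angles decrease monotonically to zero if $\phi_0<\pi/4$
and $\sqrt{\bar m-2}\,\tan2\phi_0\le\xi$, and this threshold for monotonicity
is sharp. For an arbitrary eigenvalue, the method converges to the desired
eigenvector if $\tan\phi_0\le\min\{\xi,1/\xi\}/(500\,\bar m^{3/4})$, and every
outer iteration then reduces the residual norm by a factor of at least $80$.
Some dependence on $\bar m$ is unavoidable for Lanczos. For MINRES with
tolerance $\xi/\sqrt{1+\xi^2}$, both results hold without the factors
involving $\bar m$, so the admissible starting angle depends on the tolerance
alone. For MINRES this angle is optimal up to an absolute constant.
\end{abstract}

\section{Introduction}\label{intro}

Let $A\in\mathbb{C}^{n\times n}$ be Hermitian, and suppose that a unit vector
$u_0$ approximates an eigenvector $x$,
$$
Ax=\lambda x,\qquad \|x\|=1,
$$
with error angle $\phi_0=\angle(u_0,x)$. We want to refine $u_0$ to this
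particular eigenvector. Let $\Delta$ be the distance from $\lambda$ to the
other distinct eigenvalues of $A$, and put
$\beta=(\lambda_{\max}-\lambda_{\min})/\Delta$.

The classical tool is the Rayleigh quotient iteration (RQI) \cite{parlett}. It
converges cubically, but it is only guaranteed to find $x$ when
$\phi_0=O(\beta^{-1/2})$. For example, take
\begin{equation}
A={\rm diag}(0,\beta^{-1},1),\qquad \lambda=0,\qquad
\beta^{-1}<\sin^2\phi_0<1. \label{example}
\end{equation}
There is a $u_0$ with error angle $\phi_0$, nonzero second entry and Rayleigh
quotient $\beta^{-1}$. From this vector and from all nearby ones, RQI converges
to the second eigenvector. The basins of attraction of RQI and their
deterioration for small gaps have been studied by Pantazis and Szyld
\cite{pantazis} and by Absil et al.\ \cite{absil}. Friess, Gilbert and
Scheichl \cite{friess} have proposed a complex shift that enlarges the basins
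in experiments. As they point out, the hypothesis of their convergence theorem
still involves the gap and is stronger than the one for RQI.

For large $A$, the linear systems in RQI are solved iteratively, which gives
the inexact RQI. Its local convergence has been analyzed by Smit and
Paardekooper \cite{smit}, Simoncini and Eld\'en \cite{simoncini}, Notay
\cite{notay}, Berns-M\"uller, Graham and Spence \cite{berns}, Xue and Elman
\cite{xueelman}, Xue and Szyld \cite{xueszyld} and Jia \cite{jiaminres,jia}.
In particular, Jia \cite{jia} has proved that quadratic convergence holds for
the Lanczos method with a fixed inner tolerance $\xi$, even one larger than
one. These works ask how much of the speed of RQI survives. To our knowledge,
all of them need an initial error that is small in terms of the gap. For
instance, the condition given in \cite[Section 3]{jia} for the error to
decrease from the first step on requires
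\begin{equation}
\xi<\frac{1}{\beta\sin2\phi_0}. \label{old}
\end{equation}
This suggests that a looser tolerance makes the region of convergence smaller.

The experiments in \cite{jia} suggest otherwise. On the two problems with the
largest $\beta$, the first step of the exact RQI increases the error angle,
while the first step with $\xi=1$ divides it by about four. We therefore ask
whether the inexact RQI finds the desired eigenvector {\em more} reliably than
the exact one.

We prove that, in the worst case over spectra, it does. If an unpreconditioned
inner iteration is stopped as soon as it meets a fixed tolerance, the method
converges to $x$ from a cone whose angle is independent of the eigenvalues of
$A$. This holds for interior as well as extreme eigenvalues, and the algorithm
needs no modification. For Lanczos the angle depends on $\xi$ and, necessarily,
on the number of inner steps. For MINRES it depends on the tolerance only. For
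an extreme eigenvalue we find the exact threshold for monotone decrease of the
error. In contrast to (\ref{old}), it is a {\em lower} bound on $\xi$.

It is a familiar idea in ill-posed problems that early termination regularizes
a Krylov solver; see Nemirovskii \cite{nemirovskii}, and Hanke \cite{hanke97}
for truncated Newton methods. One of our stopping rules has the form of Hanke's
rule for the minimal error method \cite{hanke95}. These works guided ours, but
they treat semidefinite systems or normal equations. Our systems are
indefinite, and we do not use their results.

Section~\ref{basic} specifies the method and derives identities for the inner
iterates. Extreme eigenvalues are treated in Section~\ref{extreme} and
arbitrary ones in Section~\ref{general}. Section~\ref{sharp} examines the
sharpness of the conditions, Section~\ref{numer} compares them with the
experiments of \cite{jia}, and Section~\ref{conc} concludes.

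We write $*$ for the conjugate transpose, $\|\cdot\|$ for the 2-norm and
$\K_j={\rm span}\{u,Au,\ldots,A^{j-1}u\}$ for the Krylov subspaces of the
current vector $u$. Arithmetic is exact.

\section{The inexact RQI and properties of the inner iterates}\label{basic}

Given a unit vector $u_k$, let $\theta_k=u_k^*Au_k$,
$r_k=(A-\theta_kI)u_k$ and $\phi_k=\angle(u_k,x)$. If $r_k=0$, the method
terminates; convergence is understood to include this case. Otherwise it solves
\begin{equation}
(A-\theta_kI)w=u_k \label{system}
\end{equation}
approximately, with zero initial guess and no preconditioner, and normalizes
the result to get $u_{k+1}$.

Let $N$ be the dimension of the largest Krylov subspace of $u_k$. For $j<N$,
let $\rho_j$ be the residual norm of the Lanczos (Galerkin) iterate in $\K_j$,
with $\rho_j=\infty$ if that iterate does not exist. Step $N$ is the exact RQI
step, and we put $\rho_N=0$. As usual, if $A-\theta_kI$ is singular on $\K_N$,
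this step returns its null vector. For a fixed $\xi>0$ we consider three rules.
\begin{description}
\item[L.] Take the Lanczos iterate at the first $m$ with $\rho_m\le\xi$.
\item[C.] Take the Lanczos iterate at the first $m$ with
$\sum_{j=1}^m\rho_j^{-2}\ge\xi^{-2}$.
\item[MR.] Take the MINRES iterate at the first $m<N$ at which its residual
norm is at most $\xi/\sqrt{1+\xi^2}$. If there is none, take step $m=N$.
\end{description}
Rules L and MR are the standard ones. The cumulative rule C never stops later
than L. By $\bar m$ we denote any upper bound on the numbers $m$ of inner steps
in the run under consideration; $\bar m=n$ is always valid.

If $\lambda$ is multiple, $x$ denotes the normalized projection of $u_0$ onto
the eigenspace. All iterates lie in the real span of $u_0,Au_0,\ldots$, on
which the inner product is real and $\lambda$ is simple. We work in this real
space and choose signs so that $x^*u_k\ge0$.

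We now fix one outer iteration, drop the index $k$, and mark the next iterate
by the subscript $+$. Assume $0<\phi<\pi/2$ and $\theta\ne\lambda$, and put
$$
B=\frac{A-\theta I}{\lambda-\theta},\qquad X=\frac{x}{\cos\phi},\qquad
\tau=\tan\phi .
$$
Then $BX=X$, $u^*X=1$ and $u^*Bu=0$. Replacing (\ref{system}) by $Bw=u$ only
rescales the iterates. The Lanczos process gives orthonormal vectors
$v_0=u,v_1,\ldots,v_{N-1}$ with
$$
Bv_j=b_jv_{j-1}+a_jv_j+b_{j+1}v_{j+1},\qquad 0\le j<N,
$$
where $a_0=b_0=0$, $b_j>0$ for $j\ge1$, and by convention $b_N=1$, $v_N=0$.
The same recurrence defines polynomials $p_0=1,p_1,\ldots,p_N$ with
$v_j=p_j(B)u$. If $T_j$ is the compression of $B$ to $\K_j$, then
$\det(zI-T_j)=b_1\cdots b_j\,p_j(z)$. Put
$$
P_j=p_j(0),\qquad X_j=p_j(1)=v_j^*X,\qquad
S_j^2=\sum_{i=1}^jP_i^2,\qquad \sigma_j^2=\sum_{i\ge j}X_i^2 .
$$
We have $P_0=X_0=1$, $P_1=0$, $X_1>0$ and $X_N=0$. Since $x\in\K_N$, we also
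have $X=\sum_jX_jv_j$ and $\sigma_1=\tau$. The Lanczos iterate
$w^{(j)}\in\K_j$ exists exactly when $P_j\neq0$, and its residual polynomial is
$p_j/P_j$. Hence
\begin{equation}
Bw^{(j)}=u-\frac{v_j}{P_j},\qquad X^*w^{(j)}=1-\kappa_j,\qquad
\kappa_j=\frac{X_j}{P_j}, \label{iterate}
\end{equation}
and $\rho_j=1/|P_j|$ for $j<N$. Finally, define
$$
F_j=\sum_{i=0}^{j-1}X_iv_i,\qquad G_j=\sum_{i=0}^{j-1}P_iv_i,\qquad
W_j=X^*G_j=\sum_{i=0}^{j-1}P_iX_i .
$$

The following consequences of the Christoffel--Darboux formula let us work with
the numbers $P_j$ and $X_j$ alone. The stopping rule controls the former and
the angle controls the latter, so the spectrum never enters.

\begin{theorem}\label{identities}
For $1\le j\le N$ we have
\begin{align}
W_j&=b_j(P_{j-1}X_j-P_jX_{j-1}),\label{wronski}\\
W_jv_j&=X_jBG_j-P_j(B-I)F_j.\label{key}
\end{align}
If $1\le j<l\le N$ and $P_l\ne0$, then
\begin{equation}
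W_j\,v_j^*w^{(l)}+P_j\sum_{i\ge j}X_i\,v_i^*w^{(l)}=X_j-P_j\kappa_l.
\label{coord}
\end{equation}
\end{theorem}

\begin{proof}
The three-term recurrences give, for every real $z$,
\begin{equation}
(B-zI)\sum_{i=0}^{j-1}p_i(z)v_i=b_j\big(p_{j-1}(z)v_j-p_j(z)v_{j-1}\big).
\label{cd}
\end{equation}
Taking $z=0$ and multiplying by $X^*$ gives (\ref{wronski}). Subtracting $P_j$
times (\ref{cd}) at $z=1$ from $X_j$ times (\ref{cd}) at $z=0$ gives
(\ref{key}). By the Galerkin condition, $G_j^*Bw^{(l)}=F_j^*Bw^{(l)}=1$. So
(\ref{key}) yields $W_jv_j^*w^{(l)}=X_j-P_j(1-F_j^*w^{(l)})$. Substituting
$F_j^*w^{(l)}=1-\kappa_l-\sum_{i\ge j}X_iv_i^*w^{(l)}$ proves (\ref{coord}).
\end{proof}

We also need the known relation between Lanczos and MINRES \cite{cullum}. For
$m<N$, the vector $\sum_{l=1}^mP_l^2w^{(l)}/(1+S_m^2)$, with the terms $P_l=0$
omitted, has residual $G_{m+1}/(1+S_m^2)$. By (\ref{cd}) this residual is
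orthogonal to $B\K_m$. So the vector is the MINRES iterate, its residual norm
is $(1+S_m^2)^{-1/2}$, and rules C and MR stop at the same $m$. These facts and
$\rho_j=1/|P_j|$ do not depend on the scaling of $B$. They also hold for
$\theta=\lambda$ if we take $B=A-\theta I$.

Thus, whenever the required iterate exists, $u_+$ is a multiple of a convex
combination
\begin{equation}
w=\sum_{l\le m}\omega_lw^{(l)},\qquad X^*w=1-\kappa,\qquad
\kappa=\sum_{l\le m}\omega_l\kappa_l. \label{comb}
\end{equation}
Here $\omega_l=P_l^2/S_m^2$ for MR with $m<N$, and $\omega_m=1$ in all other
cases. The residual $g=u-Bw=\sum_l\omega_lv_l/P_l$ is orthogonal to $u$. It is
orthogonal to $w$ if $\omega_m=1$, and $\|g\|\le\xi$ for L and MR. Since
$A-\lambda I=(\theta-\lambda)(I-B)$,
\begin{equation}
\frac{\theta_+-\lambda}{\theta-\lambda}=1-\frac{u^*w-g^*w}{\|w\|^2}.
\label{ratio}
\end{equation}

\section{Convergence to an extreme eigenpair}\label{extreme}

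In this section $\lambda$ is $\lambda_{\min}$ or $\lambda_{\max}$, so that $1$
is the largest eigenvalue of $B$. Any number of eigenvalues of $A$ may lie
between $\lambda$ and $\theta$. The vectors that make an angle less than $\phi$
with $x$ form the convex cone
$$
\mathcal{C}=\{w:\ \|w\|<X^*w\}.
$$
We first show that the Lanczos iterates cannot leave $\mathcal C$ before their
residuals have become small.

\begin{theorem}\label{onestep}
Let $\lambda$ be extreme, $0<\phi<\pi/4$ and $2\le m\le N$. If
\begin{equation}
\sum_{j=1}^{m-1}\rho_j^{-2}\le\cot^22\phi, \label{cumul}
\end{equation}
then $W_j>0$, $P_j<0$ and $w^{(j)}\in\mathcal C$ for $2\le j\le m$. Moreover,
$\kappa_2<\cdots<\kappa_m\le0$.
\end{theorem}

\begin{proof}
By strict interlacing, the zeros of $p_j$ are less than $1$ for $j<N$, so
$X_j>0$ for $j<N$. Let $2\le j\le m$. Since $P_1=0$ and $\sigma_2<\tau$, the
Cauchy--Schwarz inequality and (\ref{cumul}) give
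\begin{equation}
W_j\ge1-S_{m-1}\sigma_2>1-\tau\cot2\phi=\frac{1+\tau^2}{2}
\ge\frac{\|F_j\|^2}{2}. \label{half}
\end{equation}
Hence $P_jX_{j-1}<P_{j-1}X_j$ by (\ref{wronski}). Starting from $P_1=0$, we get
$P_j<0$ and $\kappa_j\le0$. For $j\ge3$, division by $P_{j-1}P_j$ gives
$\kappa_{j-1}<\kappa_j$.

Next we use the Gauss--Radau modification \cite{golub} of $T_j$,
$$
\hat T_j=T_j+\frac{b_jX_j}{X_{j-1}}\,v_{j-1}v_{j-1}^* .
$$
By (\ref{cd}), $\hat T_jF_j=F_j$. Its characteristic polynomial is a positive
multiple of
$$
b_j\big(X_{j-1}p_j(z)-X_jp_{j-1}(z)\big)=(z-1)f(z),\qquad
f(z)=\sum_{i=0}^{j-1}X_ip_i(z),
$$
where the equality is (\ref{cd}) multiplied by $X^*$. The Sturm sequence of
$\hat T_j$ at zero therefore has the signs of $P_0,\ldots,P_{j-1},-W_j$, which
are $+,0,-,\ldots,-$. So $\hat T_j$ is nonsingular and has exactly one positive
eigenvalue, namely $1$. Its other eigenvalues $z_1,\ldots,z_{j-1}$ are
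negative, and (\ref{half}) gives
$$
\prod_{i=1}^{j-1}\frac{|z_i|}{1+|z_i|}=\frac{f(0)}{f(1)}
=\frac{W_j}{\|F_j\|^2}>\frac12 .
$$
Every factor exceeds $1/2$, so $|z_i|>1$ for all $i$. Let
$\hat w=\hat T_j^{-1}u$. As $u$ is not parallel to $F_j$, we have
$\|\hat w\|<1$, while $X^*\hat w=F_j^*\hat w=F_j^*u=1$. Thus
$\hat w\in\mathcal C$.

The vectors $w\in\K_j$ with $Bw-u\perp\K_{j-1}$ form the line
$\hat w+\mathbb{R}G_j$. It contains $w^{(j)}$ and, if $j\ge3$, also
$w^{(j-1)}$. Multiplying by $X^*$ and using (\ref{iterate}), we find
$$
w^{(j)}=\hat w+\frac{|\kappa_j|}{W_j}G_j,\qquad
w^{(j-1)}=\hat w+\frac{|\kappa_{j-1}|}{W_j}G_j\quad(j\ge3).
$$
For $j=2$ this reads $w^{(2)}=\hat w+|\kappa_2|u$, which lies in $\mathcal C$.
For $j\ge3$ it shows that $w^{(j)}$ is a convex combination of $\hat w$ and
$w^{(j-1)}$. Induction on $j$ completes the proof.
\end{proof}

\begin{theorem}\label{mainextreme}
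Let $\lambda$ be extreme and $\phi_0<\pi/4$. Suppose that
\begin{equation}
\sqrt{\bar m-2}\,\tan2\phi_0\le\xi\quad\mbox{for rule L},\qquad
\tan2\phi_0\le\xi\quad\mbox{for rules C and MR}. \label{condextreme}
\end{equation}
Then $\phi_k$ decreases strictly to zero, and
\begin{equation}
|\theta_{k+1}-\lambda|\le
\left(1-\frac{\cos2\phi_k}{1+\xi\tan\phi_k}\right)|\theta_k-\lambda|.
\label{rateextreme}
\end{equation}
\end{theorem}

\begin{proof}
Consider a step with $0<\phi\le\phi_0$; then $\theta\ne\lambda$. Since
$\rho_1=\infty$, we have $S_{m-1}^2\le(m-2)\xi^{-2}$ for L and
$S_{m-1}^2<\xi^{-2}$ for C and MR. So (\ref{cumul}) holds. By
Theorem~\ref{onestep} and convexity, the vector $w$ in (\ref{comb}) exists and
lies in $\mathcal C$. Hence $\phi_+<\phi$.

If $m=N$, then $\kappa=0$. Otherwise $S_m\ge1/\xi$, and since $|\kappa_l|$
decreases with $l$, all three rules give
$$
|\kappa|\le S_m^{-2}\sum_{l=2}^mP_l^2|\kappa_l|
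=S_m^{-2}\sum_{l=2}^m|P_l|X_l\le\xi\tau .
$$
Thus $\|w\|<1+\xi\tau$. Also $u^*w\ge\|w\|\cos2\phi$, because $u$ and $w$ are
both within the angle $\phi$ of $x$. For $2\le j<l\le m$, (\ref{coord}) can be
written as
$$
W_{j+1}\,v_j^*w^{(l)}
=|P_j|\Big(\kappa_l-\kappa_j+\sum_{i>j}X_i\,v_i^*w^{(l)}\Big),
$$
so $v_j^*w^{(l)}>0$ by backward induction on $j$. As $P_j<0$, it follows that
$g^*w\le0$. Now (\ref{ratio}), whose left-hand side is nonnegative, gives
(\ref{rateextreme}). The factor there is at most its value at $k=0$, so
$\theta_k\to\lambda$. Finally $\Delta\sin^2\phi_k\le|\theta_k-\lambda|$, so
$\phi_k\to0$.
\end{proof}

{\bf Remark 1}. Neither (\ref{condextreme}) nor (\ref{rateextreme}) involves
$\beta$. The tolerances $\xi\ge1$ were introduced in \cite{jia} to save inner
steps, but they also widen the guaranteed cone. With rule C its angle is
$22.5^\circ$ for $\xi=1$ and exceeds $39^\circ$ for $\xi=5$.

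{\bf Remark 2}. In terms of the MINRES tolerance
$\zeta=\xi/\sqrt{1+\xi^2}\in(0,1)$, the condition for MR is simply
$\sin2\phi_0\le\zeta$.

\section{Convergence to an arbitrary eigenpair}\label{general}

For an interior eigenvalue, the sign patterns used above are lost. A bound
$\tan\phi_{k+1}\le C\tan\phi_k$ would not suffice, because the number of steps
taken before the gap is resolved is unbounded. We will instead bound every
$\phi_k$ directly by $\phi_0$. The idea is that the next error is governed by
the inner products of the current error with certain vectors $y$ for which
$\|(A-\lambda I)y\|$ is small. The earlier corrections are almost orthogonal to
such vectors.

For $1\le l\le N$ and $1\le j<N$, define
$$
q_l=X_l(G_l-u)+P_l(X-F_l),\qquad H_j=\sum_{l=1}^jP_lq_l,
$$
$$
D_j=\Big(\sum_{l=1}^jP_l^2(\sigma_l^2+\sigma_{l+1}^2)+(W_{j+1}-1)^2\Big)^{1/2}.
$$
Note that $q_l\perp u$, $q_N=0$, $S_j\sigma_j\le D_j$ and
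$|W_{j+1}-1|\le D_j$.

\begin{theorem}\label{tools}
Let $0<\phi<\pi/2$ and $\theta\neq\lambda$.

{\rm (i)} For $1\le j<N$ we have $\|H_j\|\le S_jD_j$, and there is a vector
$y\perp u$ with
$$
X^*y\ge\tfrac12D_j^2-\tau^2D_j,\qquad \|y\|\le(S_j+\tau)D_j,
$$
$$
\|(B-I)y\|\le S_j\max_{1\le l\le j}|W_l|+(1+S_j)D_j .
$$

{\rm (ii)} Let $2\le m\le N$, and suppose that $D_j\le\eta<1/2$ for
$1\le j<m$. Then for every $t\in\K_m$ with $t\perp x$ and every vector $y$,
$$
|t^*y|\le\frac{2\eta+\tau^2}{1-2\eta}\,\|t\|\,\|(B-I)y\| .
$$
\end{theorem}

\begin{proof}
(i) We have
\begin{equation}
\|q_l\|^2=X_l^2S_{l-1}^2+P_l^2\sigma_l^2,\qquad
\sum_{l=1}^jX_l^2S_{l-1}^2\le\sum_{l=1}^jP_l^2\sigma_{l+1}^2. \label{qnorm}
\end{equation}
So $\sum_{l\le j}\|q_l\|^2\le D_j^2$, and $\|H_j\|\le S_jD_j$ by the
Cauchy--Schwarz inequality. From $X^*q_l=X_l(W_l-1)+P_l\sigma_l^2$ and
$W_{l+1}=W_l+P_lX_l$ we get
$$
2P_lX^*q_l=(W_{l+1}-1)^2-(W_l-1)^2+P_l^2(\sigma_l^2+\sigma_{l+1}^2).
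$$
Summing and using $W_1=1$ gives $2X^*H_j=D_j^2$. Now take
$$
y=H_j-(W_{j+1}-1)(X-u)=\sum_{l=1}^jP_l\big(X_l(G_l-X)+P_l(X-F_l)\big).
$$
Since $X^*(X-u)=\|X-u\|^2=\tau^2$, the first expression gives $y\perp u$ and
the bounds on $X^*y$ and $\|y\|$. The second expression and (\ref{key}) give
$$
(B-I)y=\sum_{l=1}^jP_lW_lv_l-(W_{j+1}-1)u-\sum_{l=1}^jP_lX_l(G_l-u).
$$
The three terms have norms at most $S_j\max_{l\le j}|W_l|$, $D_j$ and, by
(\ref{qnorm}), $S_jD_j$.

(ii) Adding a multiple of $X$ to $y$ changes neither side, so we may assume
$u^*y=0$. Put $s=(B-I)y$, $s_i=v_i^*s$ and $y_i=v_i^*y$. As $X^*s=0$, we have
$F_j^*s=-\sum_{i\ge j}X_is_i$, and in particular $|s_0|\le\tau\|s\|$. The inner
product of (\ref{key}) with $y$ gives, for $1\le j<m$,
$$
W_jy_j=X_js_0+X_j\sum_{1\le i<j}P_i(s_i+y_i)+P_j\sum_{i\ge j}X_is_i .
$$
Here $|W_j-1|\le\eta$. The coefficient matrices $(X_jP_i)$ and $(P_jX_i)$ of
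the two sums each have Frobenius norm at most $D_{m-1}\le\eta$. So
$Y=(\sum_{j=1}^{m-1}y_j^2)^{1/2}$ satisfies
$$
(1-\eta)Y\le\tau^2\|s\|+\eta(\|s\|+Y)+\eta\|s\| .
$$
The claim follows because $|t^*y|\le\|t\|Y$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $\lambda$ be any eigenvalue of $A$. Use rule L and put
$\mu=\sqrt{\bar m}$, or use rule MR and put $\mu=1$. If
\begin{equation}
\tan\phi_0\le\frac{\min\{\xi,1/\xi\}}{500\,\mu^{3/2}}, \label{condmain}
\end{equation}
then $u_k\to x$, and for all $k$
\begin{align}
\tan\phi_k&\le4\mu\tan\phi_0,\label{angle}\\
|\theta_{k+1}-\lambda|&\le11\,\xi\sqrt{\mu}\,\tan\phi_0\,|\theta_k-\lambda|,
\label{value}\\
\|r_{k+1}\|&\le\min\left\{\frac1{80},\
1.02\sqrt{1+\xi^2}\,\frac{\|r_k\|}{\Delta}\right\}\|r_k\|.\label{residual}
\end{align}
\end{theorem}

\begin{proof}
We may assume $\delta=\tan\phi_0>0$. Put
$$
\nu=\xi\sqrt\mu\,\delta,\qquad \eta=3\mu\delta/\xi,\qquad
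\Gamma=\mu\delta^2/\xi .
$$
By (\ref{condmain}),
\begin{equation}
\mu\delta\le0.002,\qquad \mu\nu\le0.002,\qquad \eta\le0.006,\qquad
\mu^2\delta^2\le0.002\,\nu. \label{small}
\end{equation}
Let $e_k=u_k/\cos\phi_k-x$, so that $e_k\perp x$ and $\|e_k\|=\tan\phi_k$. We
prove by induction that (\ref{angle}) holds and that, if $\theta_k\ne\lambda$,
\begin{equation}
|e_k^*y|\le\delta\|y\|+\Gamma\,\frac{\|(A-\lambda I)y\|}{|\theta_k-\lambda|}
\qquad\mbox{for all }y. \label{invariant}
\end{equation}
Both are clear for $k=0$. Assume them for $k$ and drop the index. Then
$\tau\le0.008$, $\xi\tau\le0.008$ and $\cos\phi\ge0.9999$.

Suppose first that $\theta=\lambda$ and $u\ne x$. With $B=A-\theta I$ we have
$v_j^*X=P_j$, so $\sum_{j=1}^{N-1}\rho_j^{-2}=\tau^2<\xi^{-2}$. Both rules then
reach $m=N$ and return $x$, and all the assertions hold. From now on let
$\theta\ne\lambda$. The fraction in (\ref{invariant}) equals $\|(B-I)y\|$.

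\smallskip
{\em Step 1: bounds on $D_j$.} Put
$$
R_j=\big(\max\{\xi S_j,1\}\,\max\{\xi S_j,\mu\}\big)^{1/2}.
$$
We claim that
\begin{equation}
D_j\le3\delta R_j/\xi,\qquad 1\le j\le\min\{m,N-1\}. \label{dbound}
\end{equation}
For $j<m$ the stopping rule gives $\xi S_j\le\mu$ and hence $R_j\le\mu$. So
(\ref{dbound}) implies
\begin{equation}
|W_{j+1}-1|\le D_j\le\eta,\qquad 1\le j<m. \label{eta}
\end{equation}
We prove (\ref{dbound}) by induction on $j$, and may therefore assume
$|W_l|\le1+\eta$ for $l\le j$. The vector $y$ of Theorem~\ref{tools}(i) is
orthogonal to $u$, so $e^*y=-\cos\phi\,X^*y$. Then (\ref{invariant}) gives
$$
\cos\phi\,\big(\tfrac12D_j^2-\tau^2D_j\big)\le\delta(S_j+\tau)D_j
+\Gamma\big((1+\eta)S_j+(1+S_j)D_j\big).
$$
Writing $D_j=d\,\delta R_j/\xi$ and dividing by $(\delta R_j/\xi)^2$, we obtain
$$
\frac{\cos\phi}{2}\,d^2\le
\left(\frac{\xi S_j}{R_j}+\frac{\xi\tau}{R_j}+\frac{\xi\tau^2}{\delta R_j}
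+\frac{\mu\delta(1+S_j)}{R_j}\right)d+(1+\eta)\frac{\mu\xi S_j}{R_j^2}.
$$
We have $R_j\ge\xi S_j$, $R_j\ge\sqrt\mu$ and $R_j^2\ge\mu\xi S_j$. By
$\tau\le4\mu\delta$ and (\ref{small}), the four terms in the bracket are at
most $1$, $0.008$, $0.032$ and $0.004$. Thus $0.499d^2\le1.044d+1.006$, which
forces $d<3$.

\smallskip
{\em Step 2: the accepted iterate.} With the weights of (\ref{comb}), put
$h=\sum_l\omega_lq_l/P_l$. We claim that $w$ exists and that
\begin{equation}
\|h\|\le3\mu\delta,\qquad |\kappa|\le3\nu. \label{hbound}
\end{equation}
If $m=N$, then $W_N\ne0$ by (\ref{eta}), so $P_N\ne0$ by (\ref{wronski}). Hence
$w$ exists, $h=0$ and $\kappa=0$. If $m<N$, the stopping rule ensures that $w$
exists and that $\xi S_m\ge1$.

For MR we then have $R_m=\xi S_m$ and $D_m\le3\delta S_m$. Since
$h=H_m/S_m^2$ and $\kappa=(W_{m+1}-1)/S_m^2$, Theorem~\ref{tools}(i) gives
(\ref{hbound}).

For L we have $|P_j|<1/\xi\le|P_m|$ for $1\le j<m$, so $S_m\le\mu|P_m|$. This
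gives $R_m\le\mu\xi|P_m|$, and we also have $R_m\le\sqrt\mu\,\xi S_m$. By
(\ref{qnorm}) and (\ref{dbound}),
$$
\|h\|\le\frac{S_m\sigma_m}{|P_m|}\le\frac{D_m}{|P_m|}\le3\mu\delta,\qquad
|\kappa|\le\xi\sigma_m\le\frac{\xi D_m}{S_m}\le3\nu .
$$

\smallskip
{\em Step 3: the new approximation.} Write $w=\alpha u+w'$ and $X=u+X'$ with
$w',X'\perp u$. The coordinate $v_j^*q_l/P_l$ equals $P_j\kappa_l$ for
$1\le j<l$ and $X_j$ for $j\ge l$, while $v_j^*w^{(l)}=0$ for $j\ge l$.
Averaging (\ref{coord}) therefore gives
$$
W_j\,v_j^*w+P_j\sum_{i\ge j}X_i\,v_i^*w=v_j^*(X'-h),\qquad 1\le j<m .
$$
For $j\ge m$, both $v_j^*w$ and $v_j^*(X'-h)$ vanish. By (\ref{eta}) we have
$|W_j-1|\le\eta$ and $\sum_{j=1}^{m-1}P_j^2\sigma_j^2\le\eta^2$. Hence
$$
\|w'-X'+h\|\le2\eta\|w'\| .
$$
Using (\ref{small}), (\ref{hbound}) and $\alpha=1-\kappa-X'^*w'$, we get in
turn
\begin{align*}
\|w'\|&\le(\tau+\|h\|)/(1-2\eta)\le7.1\mu\delta,\\
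|1-\alpha|&\le|\kappa|+\tau\|w'\|\le3.1\nu\le0.0062,\\
\|w-\alpha X\|&\le\|h\|+2\eta\|w'\|+\tau|1-\alpha|\le3.12\mu\delta .
\end{align*}
Since $x^*w=(1-\kappa)\cos\phi\ge0.99$, it follows that
\begin{equation}
\tan\phi_+\le\frac{\|w-\alpha X\|}{x^*w}\le3.2\mu\delta. \label{newangle}
\end{equation}
This proves (\ref{angle}) for $k+1$. For L we have $g^*w=0$, and for MR we have
$|g^*w|\le\xi\|w'\|\le7.1\nu$. So (\ref{ratio}) yields
$$
\frac{|\theta_+-\lambda|}{|\theta-\lambda|}
\le\frac{\alpha|1-\alpha|+\|w'\|^2+|g^*w|}{\alpha^2}
\le\frac{3.12+0.11+7.1}{0.987}\,\nu\le11\nu,
$$
which is (\ref{value}).

\smallskip
{\em Step 4: the inequality {\rm (\ref{invariant})} for $k+1$.} Assume
$\theta_+\ne\lambda$. The vector $t=e_+-e=u_+/\cos\phi_+-u/\cos\phi$ lies in
$\K_m$ and is orthogonal to $x$. By (\ref{newangle}), $\|t\|\le7.2\mu\delta$.
Also $\tau^2\le0.032\mu\delta/\xi$, so
$(2\eta+\tau^2)/(1-2\eta)\le6.11\mu\delta/\xi$. Theorem~\ref{tools}(ii) gives
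$|t^*y|\le44\mu\Gamma\|(B-I)y\|$ for all $y$. Adding (\ref{invariant}) and
using (\ref{value}), we obtain
$$
|e_+^*y|\le\delta\|y\|+45\mu\Gamma\,\frac{\|(A-\lambda I)y\|}{|\theta-\lambda|}
\le\delta\|y\|+495\mu\nu\,\Gamma\,\frac{\|(A-\lambda I)y\|}{|\theta_+-\lambda|}.
$$
As $495\mu\nu<1$, the induction is complete.

\smallskip
{\em Step 5: residuals.} As in \cite[Theorem 6]{jia}, the optimality of the
Rayleigh quotient and $g\perp u$ give
$$
\|r_+\|\le\|(A-\theta I)u_+\|=|\theta-\lambda|\frac{\|u-g\|}{\|w\|}
\le1.01\sqrt{1+\xi^2}\,|\theta-\lambda| .
$$
Since $r\perp u$, we have $|\theta-\lambda|\cos\phi=|x^*r|\le\|r\|\sin\phi$.
So $\|r_+\|\le1.01\sqrt{1+\xi^2}\,\tau\|r\|$. The first bound in
(\ref{residual}) follows from $\sqrt{1+\xi^2}\,\tau\le0.008\sqrt2$. The second
follows from
$$
\Delta\sin\phi\le\|(A-\lambda I)u\|
=\big(\|r\|^2+|\theta-\lambda|^2\big)^{1/2}\le\|r\|/\cos\phi .
$$
As $\|r_k\|\to0$ and $\cos\phi_k\ge0.9999$, this inequality also shows
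$\phi_k\to0$.
\end{proof}

{\bf Remark 1}. The gap does not enter the starting condition or the linear
rates. In the bounds it only determines when quadratic convergence takes over.
The quadratic bound in (\ref{residual}) holds from the first step and lacks the
factor $\beta$ of the asymptotic bound in \cite[Theorem 6]{jia}. We make no
claim on the cost of the inner solves, which does depend on the spectrum.

{\bf Remark 2}. It is essential to stop promptly. The exact solution meets
every tolerance, so by (\ref{example}) no gap-independent cone can follow from
the bound $\rho_m\le\xi$ alone. Our proofs use the fact that the {\em earlier}
inner iterates fail the test. For the same reason, the theorems cannot extend
to arbitrary preconditioners, since a preconditioner may make the solve exact.

\section{Sharpness of the conditions}\label{sharp}

The factors involving $\bar m$ arise because the Lanczos residual norms can
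stay just above $\xi$ for many steps. We now construct matrices for which this
happens.

\begin{theorem}\label{lower}
Let $\xi>0$ and $0<\phi<\pi/2$. Consider rule L with any $n\ge3$, or rule C or
MR with $n=3$. In each of the following cases there are a real symmetric matrix
and a starting vector with $\phi_0=\phi$ that have the stated property.

{\rm (i)} If $\phi<\pi/4$ and $\sqrt{n-2}\,\tan2\phi>\xi$: the matrix has order
$n$, $\lambda=\lambda_{\min}$, and $\phi_1>\phi_0$.

{\rm (ii)} If $\sqrt{n-2}\,\tan\phi>\xi$: the matrix has order $n$,
$\lambda=\lambda_{\min}$, and from all starting vectors near $u_0$ the method
converges to an eigenvector orthogonal to $x$.

{\rm (iii)} If $\tan\phi\ge1/\xi$: the matrix has order $3$, $\lambda$ is
interior, and $u_k\perp x$ for all $k\ge1$.
\end{theorem}

\begin{proof}
For (i) and (ii) we prescribe the vectors $X=(X_0,\ldots,X_{n-1})^*$ and
$P=(P_0,\ldots,P_{n-1})^*$. With $\tau=\tan\phi$ and $0<p<1/\xi$, let
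$$
X_0=1,\quad X_1>0,\quad X_2>\cdots>X_{n-1}>0,\quad \sum_{j\ge1}X_j^2=\tau^2,
\qquad P=(1,0,-p,\ldots,-p)^*.
$$
Such an $X$ can be taken arbitrarily close to the limit
\begin{equation}
X_1=0,\qquad X_2=\cdots=X_{n-1}=\tau/\sqrt{n-2}. \label{limit}
\end{equation}
Put $W_j=\sum_{i<j}P_iX_i$ and suppose $W_n\ge0$. Then $W_j>0$ for $1\le j<n$,
and (\ref{wronski}) defines positive numbers $b_1,\ldots,b_{n-1}$. Let $B$ be
the symmetric tridiagonal matrix with these off-diagonal entries and with the
diagonal determined by $BX=X$. Since $X$ is positive, $1$ is the largest
eigenvalue of $B$. For $0\le j\le n-2$,
$$
X_j(BP)_j-P_j(BX)_j=W_j-W_{j+1}=-P_jX_j,
$$
so $(BP)_j=0$. In particular, the first diagonal entry of $B$ is zero. Take
$A=-B$, and let $u_0$ be the first coordinate vector. Then
$\lambda=\lambda_{\min}=-1$, $\theta_0=0$ and $\phi_0=\phi$, and $B$, $P_j$,
$X_j$ have the meaning of Section~\ref{basic}. As $\rho_j=1/p>\xi$ for
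$2\le j<n$, the inner iteration runs to $m=n$.

(i) Choose $p<1/\xi$ with $\cot2\phi<p\sqrt{n-2}<\cot\phi$. In the limit
(\ref{limit}),
$$
W_n\to W=1-p\tau\sqrt{n-2}\in\big(0,\tfrac12(1+\tau^2)\big).
$$
The triangular system (\ref{coord}) with $l=n$ has diagonal entries $W_{j+1}$,
so it stays nonsingular in the limit. Substitution shows that its limiting
solution is $v_j^*w=X_j/W$ for $j\ge1$. Since $X^*w=1$, we get
$$
\|w\|^2\to\Big(1-\frac{\tau^2}{W}\Big)^2+\frac{\tau^2}{W^2}
=1+\frac{\tau^2(1+\tau^2-2W)}{W^2}>1 .
$$
So $\cos\phi_1=\cos\phi_0/\|w\|<\cos\phi_0$ when $X$ is close enough to
(\ref{limit}).

(ii) Take $X$ so close to (\ref{limit}) that $\sum_{j\ge2}X_j>\xi$, and let
$p=1/\sum_{j\ge2}X_j$. Then $W_n=0$, so $p_n(0)=0$ by (\ref{wronski}). Thus
$\theta_0=0$ is a simple eigenvalue with eigenvector $P$, where $P\perp x$ and
$u_0^*P=1$. For starting vectors near $u_0$ the inner iteration still runs to
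$m=n$, and $\angle(u_1,P)$ is arbitrarily small. Theorem~\ref{main}, applied to
$P$, gives convergence to $\pm P/\|P\|$. This covers rule C as well, since it
coincides with L for $n=3$.

(iii) Take $A={\rm diag}(0,1,-1)$, $\lambda=0$ and
$u_0=(\cos\phi,\sin\phi/\sqrt2,\sin\phi/\sqrt2)^*$. Then $\theta_0=0$. The
second Lanczos iterate for (\ref{system}) is $Au_0/\sin^2\phi$, and
$\rho_2=\cot\phi\le\xi$. All three rules stop at $m=2$ with a multiple of
$Au_0$. This vector is orthogonal to $x$, and so are all later iterates.
\end{proof}

{\bf Remark 1}. By (i), condition (\ref{condextreme}) cannot be weakened if the
angles are to decrease for every matrix. For convergence alone it loses at most
a factor of two. Indeed, the largest angle from which rule L finds an extreme
eigenvector of every matrix of order $n$ lies between
$\frac12\arctan(\xi/\sqrt{n-2})$ and $\arctan(\xi/\sqrt{n-2})$.

{\bf Remark 2}. By (ii) and (iii), rule MR can fail whenever
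$\tan\phi_0>\min\{\xi,1/\xi\}$. So for MR, condition (\ref{condmain}) is
optimal except for the constant $500$, which we have not tried to optimize. For
rule L and arbitrary $\lambda$, the best exponent of $\bar m$ lies between
$1/2$ and $3/4$. We have not determined it.

\section{Comparison with numerical experiments}\label{numer}

We have run no new experiments, but the tables of \cite{jia} are detailed
enough to test Theorem~\ref{onestep}. The following figures, from Tables 3 and
4 of that paper, concern the smallest eigenvalue of its two hardest problems.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
&&&\multicolumn{3}{c|}{$\sin\phi_1$}\\\cline{4-6}
matrix&$\beta$&$\sin\phi_0$&exact RQI&$\xi=1$&$\xi=5$\\\hline
DWT2680&2295.6&0.1095&0.1188&0.0265&0.0387\\
LSHP3466&2613.1&0.1011&0.1716&0.0251&0.0370\\\hline
\end{tabular}
\end{center}

For both matrices, (\ref{old}) requires $\xi<0.0021$, so it applies to none of
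the four inexact runs. On the other hand, the reported angles and step counts
give $\sqrt{m-2}\,\tan2\phi_k\le0.32$ at every outer iteration of these runs.
This bound allows for a reported count being $m-1$ instead of $m$, as noted in
\cite{jia}. Under rule L, condition (\ref{cumul}) therefore holds at every
step, and Theorem~\ref{onestep} accounts for the observed monotone decrease of
the angles. The exact RQI also reaches $x$ in these examples, but its first
step moves away from it.

\section{Conclusions}\label{conc}

With unpreconditioned Lanczos or MINRES, stopping as soon as a fixed tolerance
is met gives the inexact RQI a property that the exact RQI lacks. Every
eigenvector attracts a cone of starting vectors whose angle is independent of
the spectrum. For MINRES the angle depends only on the tolerance, while for
Lanczos with the usual rule it also depends on the number of inner steps. For
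extreme eigenvalues we have found the exact threshold for monotone convergence,
and the cumulative rule C removes the dependence on the step count without
lengthening the inner solve.

Two questions remain open. One is the best exponent of $\bar m$ for interior
eigenvalues. The other is which preconditioners, tuned ones in particular,
preserve a gap-independent cone.

\end{document}
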